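# A SHORT PROOF OF GLOBAL IDENTIFIABILITY FOR OVERCOMPLETE DICTIONARY LEARNING VIA L1 AND VOLUME MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the identifiability theorem of Sun & Huang (2025) for overcomplete dictionary learning. Their scattering condition has two clauses, a set inclusion and a boundary condition. We show that the inclusion forces the rows of the coefficient matrix to have disjoint supports. The normalized data then supply a right inverse for every feasible dictionary, and identifiability follows from the equality case of one chain of elementary inequalities. The argument also identifies the coefficients, with no $\ell_1$ recovery assumption. The boundary clause cannot be satisfied as printed, so we prove a sharp statement that does without it: under the remaining hypotheses, the dictionary is identifiable if and only if no two of its atoms are parallel. This covers the published theorem and every valid version obtained by amending that clause.

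## 1 INTRODUCTION

In dictionary learning (DL) one observes $X=A_\natural S_\natural$ and seeks both the dictionary $A_\natural\in\mathbb R^{m\times k}$, whose columns are called atoms, and the sparse coefficients $S_\natural\in\mathbb R^{k\times n}$. Throughout this paper the dictionary is overcomplete, that is, $m<k$. Two nonzero vectors are called *parallel* if they span the same line.

### 1.1 PRIOR WORK ON IDENTIFIABILITY

The data cannot reveal the order or the scale of the atoms, which leads to the following standard notion.

**Definition 1 (Identifiability).** Fix a criterion to be minimized over all factorizations $X=AS$ with $A\in\mathbb R^{m\times k}$ and $S\in\mathbb R^{k\times n}$. The dictionary is *identifiable* if each minimizer $(A_\star,S_\star)$ satisfies $A_\natural=A_\star D\Pi$ for some diagonal matrix $D$ and permutation matrix $\Pi$.

Early uniqueness results impose exact sparsity and are combinatorial (Aharon et al., 2006; Hillar & Sommer, 2015). For the $\ell_1$ criterion, Gribonval & Schnass (2010) and Geng & Wright (2014) obtained local guarantees. Hu & Huang (2023) obtained a global guarantee for square dictionaries by minimizing a volume. Proofs of this type bound the Euclidean norms of the rows of an unknown matrix, deduce a determinant bound, and examine the case of equality; see also Tatli & Erdogan (2021) and Poe et al. (2026).

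Sun & Huang (2025) carried this approach to $m<k$, and theirs is the only proof of their theorem that we know. It derives the scaling of a minimizer from stationarity, writes $S_\star=WS_\natural+B$, and uses a nonsmooth Lagrangian argument to remove $B$. It then applies two determinant inequalities involving $W^\dagger$ and the arithmetic–geometric mean inequality, and ends by analyzing boundary contact points.

### 1.2 THIS PAPER

We study the criterion of Sun & Huang (2025):

$$
\underset{A,S}{\text{minimize}}\quad f(A,S)=\frac12\log\det AA^\top+\max_{\|d\|_2^2=m}\sum_{c=1}^k d_c\|e_c^\top S\|_1\qquad\text{subject to}\quad X=AS. \tag{1}
$$

We make two contributions.

1. We prove identifiability of both factors from one short lemma and the chain of inequalities (6). We keep the outline of the earlier proofs (row norms, volume, equality case), but need no stationarity conditions, no matrices $W$ and $B$, and no contact analysis.
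2. We determine the exact scope of the theorem. Its inclusion hypothesis holds only for coefficient columns with at most one nonzero entry, its boundary clause is defective as printed, and without that clause parallel atoms are the only obstruction.

Our key identity (4) says that the data are in the $\ell_1$ position of Lewis (1978). Using such an identity to certify optimality is a familiar idea in convex geometry (Giannopoulos & Milman, 2000). We use no result from these papers or from any of those above.

## 2 IDENTIFIABILITY ANALYSIS

We first normalize the problem, then prove the main result, and finally compare it with the published statement. Assumptions 1–3 are those of Sun & Huang (2025). We write $a_c$ for the columns of $A_\natural$ and $x_j$ for the columns of $X$.

### 2.1 SCALING

**Assumption 1.** For every $c$, $\ \|e_c^\top S_\natural\|_1^2=a_c^\top(A_\natural A_\natural^\top)^{-1}a_c$.

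**Assumption 2.** Both $A_\natural$ and $S_\natural$ have full row rank, and every $a_c$ is nonzero.

Multiplying $X$, $A_\natural$ and all candidates $A$ on the left by $(A_\natural A_\natural^\top)^{-1/2}$ shifts $f$ by a constant. It affects neither the assumptions, nor parallelism, nor identifiability. In the proofs we may therefore suppose that

$$
A_\natural A_\natural^\top=I,\qquad \|e_c^\top S_\natural\|_1=\|a_c\|_2\quad(c=1,\dots,k). \tag{2}
$$

The Cauchy–Schwarz inequality evaluates the maximum in (1):

$$
f(A,S)=\frac12\log\det AA^\top+\sqrt m\,\Big(\sum_{c=1}^k\|e_c^\top S\|_1^2\Big)^{1/2}. \tag{3}
$$

Under (2) we have $\sum_c\|a_c\|_2^2=m$, so $f(A_\natural,S_\natural)=m$.

### 2.2 IDENTIFIABILITY

Let $\widetilde S_\natural$ be $S_\natural$ with each row divided by its $\ell_1$ norm. Its *cellular hull* is

$$
\mathcal S=\{\widetilde S_\natural\theta:\|\theta\|_\infty\le1\}\subseteq[-1,1]^k.
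$$

Below, $Q$ ranges over the $k\times m$ matrices with $Q^\top Q=I$. Denote its rows by $q_c^\top$, put $D_Q=\operatorname{Diag}(\|q_1\|_2,\dots,\|q_k\|_2)$, and define

$$
\mathcal B_m=\{D_Q^\dagger Qp:\ Q^\top Q=I,\ \|p\|_2=1\}\subseteq[-1,1]^k,
$$

where $\dagger$ denotes the pseudoinverse.

**Assumption 3 ($m$-strongly scattered).**

- (i) $\mathcal B_m\subseteq\mathcal S$.
- (ii) $\partial\mathcal B_m\cap\partial\mathcal S=\{D_Q^\dagger Qq_c/\|q_c\|_2:\ Q^\top Q=I,\ q_c\ne0\}$.

**Lemma 1.** *Assumption 3(i) holds if and only if each column of $S_\natural$ has at most one nonzero entry.*

*Proof.* Assume (i), and fix $c\neq l$ and a sign. Let $Q$ have first column $(e_c\pm e_l)/\sqrt2$, followed by $m-1$ distinct standard basis vectors other than $e_c,e_l$. This is possible because $m-1\le k-2$. Taking $p=e_1$ gives $e_c\pm e_l\in\mathcal B_m$, so $\widetilde S_\natural\theta=e_c\pm e_l$ for some $\|\theta\|_\infty\le1$. The rows $r_c^\top,r_l^\top$ of $\widetilde S_\natural$ thus satisfy

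$$
\|r_c\pm r_l\|_1\ \ge\ (r_c\pm r_l)^\top\theta\ =\ 2\ =\ \|r_c\|_1+\|r_l\|_1 .
$$

If their supports met, one of the two signs would produce cancellation and violate this inequality. Hence the rows have disjoint supports. Conversely, disjoint supports give $\mathcal S=[-1,1]^k\supseteq\mathcal B_m$. □

**Theorem 1.** *Under Assumptions 1, 2 and 3(i), the pair $(A_\natural,S_\natural)$ solves (1). If no two atoms of $A_\natural$ are parallel, then every solution $(A_\star,S_\star)$ satisfies*

$$
A_\natural=A_\star D\Pi,\qquad S_\natural=\Pi^\top D^{-1}S_\star
$$

*for a permutation matrix $\Pi$ and a diagonal matrix $D$ with diagonal entries $\pm1$.*

*Proof.* Let $V\in\mathbb R^{n\times m}$ have rows $v_j^\top$, where $v_j=x_j/\|x_j\|_2$, or $v_j=0$ if $x_j=0$. By Lemma 1, each $x_j$ equals $[S_\natural]_{cj}\,a_c$ for some $c$. Grouping the samples by atom and using (2),

$$
XV=\sum_j x_jv_j^\top=\sum_c\|e_c^\top S_\natural\|_1\frac{a_ca_c^\top}{\|a_c\|_2}=\sum_c a_ca_c^\top=I. \tag{4}
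$$

*Lower bound.* Let $(A,S)$ be feasible. By (4), $A(SV)=I$, so the singular values $\sigma_1,\dots,\sigma_m$ of $A$ are positive. Moreover,

$$
\|e_i^\top S\|_1\ge\|e_i^\top SV\|_2\quad\text{for all }i,\qquad \|SV\|_F^2=\|A^\dagger\|_F^2+\|SV-A^\dagger\|_F^2. \tag{5}
$$

The first relation is the triangle inequality. The second holds because the columns of $SV-A^\dagger$ lie in $\ker A$, to which the columns of $A^\dagger$ are orthogonal. Therefore

$$
\begin{aligned}
f(A,S)&\ge\sum_l\log\sigma_l+\sqrt m\,\|SV\|_F\\
&\ge\sum_l\log\sigma_l+\sqrt m\,\|A^\dagger\|_F\ \ge\ \sum_l\Big(\log\sigma_l+\frac1{\sigma_l}\Big)\ \ge\ m .
\end{aligned} \tag{6}
$$

The third step is Cauchy–Schwarz, since $\|A^\dagger\|_F^2=\sum_l\sigma_l^{-2}$. The last uses $\log\sigma+1/\sigma\ge1$, with equality only at $\sigma=1$. As $f(A_\natural,S_\natural)=m$, the ground truth is optimal.

*Equality.* Now let $(A,S)$ be optimal, so that every step of (6) is tight. Then all $\sigma_l=1$, $SV=A^\dagger=A^\top$, and each triangle inequality in (5) is an equality. In other words, the columns $b_i$ of $A$ satisfy

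$$
b_i=\sum_jS_{ij}v_j,\qquad \|b_i\|_2=\sum_j|S_{ij}|.
$$

Since $\|v_j\|_2\le1$, the equality case of the triangle inequality gives

$$
S_{ij}\ne0\quad\Longrightarrow\quad b_i\text{ and }x_j\text{ are nonzero and parallel.} \tag{7}
$$

No row of $S_\natural$ vanishes, so each atom $a_c$ is parallel to some $x_j\neq0$. Column $j$ of $S$ is then nonzero, so by (7) $a_c$ is parallel to some $b_i$. If the atoms span $k$ distinct lines, the $k$ columns of $A$ must lie one on each line. After reordering, $a_c=\delta_cb_c$ with $\delta_c\neq0$. This identifies the dictionary.

For the coefficients, (7) shows that $S_{cj}$ can be nonzero only where $[S_\natural]_{cj}$ is. Hence $AS=A_\natural S_\natural$ gives $S_{cj}=\delta_c[S_\natural]_{cj}$. Finally, $\|b_c\|_2=\|e_c^\top S\|_1=|\delta_c|\,\|a_c\|_2=\delta_c^2\|b_c\|_2$, so $\delta_c=\pm1$. □

The hypotheses of Theorem 1 are satisfiable: take any $A_\natural$ with orthonormal rows and nonzero, pairwise nonparallel columns, and let $S_\natural=\operatorname{Diag}(\|a_1\|_2,\dots,\|a_k\|_2)$.

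### 2.3 THE PUBLISHED STATEMENT AND SHARPNESS

The published theorem assumes clause (ii) and does not mention parallel atoms.

**Corollary 1 (Sun & Huang, 2025, Theorem 1 and Corollary 1).** *Under Assumptions 1–3, every solution of (1) satisfies $A_\natural=A_\star D\Pi$ and $S_\natural=\Pi^\top D^{-1}S_\star$ for some invertible diagonal matrix $D$ and permutation matrix $\Pi$.*

Their additional $\ell_1$ recovery assumption for the second identity is not needed.

*Proof.* Theorem 1 leaves only dictionaries with parallel atoms. These give no further case, because clauses (i) and (ii) are incompatible. Indeed, $Q=[I\ \ 0]^\top$ and $p=-e_1$ give $-e_1\in\mathcal B_m\subseteq\mathcal S\subseteq[-1,1]^k$. This point is on the boundary of the cube, so it belongs to $\partial\mathcal B_m\cap\partial\mathcal S$. But every vector on the right side of (ii) has a coordinate equal to $+1$. □

Read literally, then, the published statement is vacuous. That observation is not the simplification we offer, and it is the reason Theorem 1 avoids clause (ii). One would naturally amend the clause, for example to

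$$
\mathcal B_m\cap\partial\mathcal S=\{\pm D_Q^\dagger Qq_c/\|q_c\|_2:\ Q^\top Q=I,\ q_c\ne0\}. \tag{8}
$$

The next result shows that, whichever amendment is chosen, Theorem 1 already covers every instance in which the conclusion is true.

**Proposition 1.** *Under Assumptions 1, 2 and 3(i), a dictionary with two parallel atoms is not identifiable via (1).*

*Proof.* Normalize as in (2), and let $a_1=\alpha u$ and $a_2=\beta u$ with $\|u\|_2=1$. The corresponding rows $s_1,s_2$ of $S_\natural$ have disjoint supports and $\ell_1$ norms $|\alpha|,|\beta|$. Put $\gamma=\sqrt{\alpha^2+\beta^2}$. Replace the two atoms by $\gamma u$ and $0$, and the two rows by $(\alpha s_1+\beta s_2)/\gamma$ and $0$. The merged row has $\ell_1$ norm $\gamma$, so $AS$, $AA^\top$ and $\sum_c\|e_c^\top S\|_1^2$ are unchanged. By (3) and Theorem 1, the new pair is optimal. Its dictionary has a zero column, so no scaling and permutation turns it into $A_\natural$. □

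For example, take

$$
A_\natural=\begin{bmatrix}3/5&4/5&0\\0&0&1\end{bmatrix},\qquad S_\natural=\operatorname{Diag}(3/5,\,4/5,\,1).
$$

Assumptions 1, 2 and 3(i) hold. So does (8), because $\mathcal S$ is the cube and the $c$th coordinate of $D_Q^\dagger Qp$ is $\pm1$ exactly when $q_c\neq0$ and $p=\pm q_c/\|q_c\|_2$. Yet $A_\natural$ is not identifiable. An amended theorem must therefore exclude parallel atoms.

### 2.4 CONSEQUENCE FOR SAMPLE COMPLEXITY

Theorem 2 of Sun & Huang (2025) concerns independent coefficient columns with $s<m$ Gaussian nonzero entries on a uniformly random support. It asserts that Assumption 3(i) holds with probability tending to one as $n\to\infty$. By Lemma 1, a single column with two nonzero entries violates that assumption, so the assertion is false for $2\le s<m<k$. This does not show that (1) fails on such data, only that the scattering condition cannot certify its success.

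## 3 CONCLUSION

The identifiability theorem for (1) follows from two facts: strong scattering puts every sample on the line of one atom, and the normalized samples then turn any feasible coefficient matrix into a right inverse of its dictionary. Under Assumptions 1, 2 and 3(i), both factors are identifiable exactly when no two atoms are parallel. A guarantee for samples that mix several atoms would need a different hypothesis, and we do not claim one.

## REFERENCES

Michal Aharon, Michael Elad, and Alfred M. Bruckstein. On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. *Linear Algebra and its Applications*, 416(1):48–67, 2006.

Quan Geng and John Wright. On the local correctness of $\ell_1$-minimization for dictionary learning. In *IEEE International Symposium on Information Theory*, pp. 3180–3184, 2014.

Apostolos A. Giannopoulos and Vitali D. Milman. Extremal problems and isotropic positions of convex bodies. *Israel Journal of Mathematics*, 117:29–60, 2000.

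Rémi Gribonval and Karin Schnass. Dictionary identification: sparse matrix-factorization via $\ell_1$-minimization. *IEEE Transactions on Information Theory*, 56(7):3523–3539, 2010.

Christopher J. Hillar and Friedrich T. Sommer. When can dictionary learning uniquely recover sparse data from subsamples? *IEEE Transactions on Information Theory*, 61(11):6290–6297, 2015.

Jingzhou Hu and Kejun Huang. Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization. In *Advances in Neural Information Processing Systems*, volume 36, 2023.

D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212, 1978.

Kyle Poe, Uday Kiran Reddy Tadipatri, Benjamin D. Haeffele, and René Vidal. BLISS: Global blind identification of linear systems with sparse inputs. arXiv:2604.00520, 2026.

Yuchen Sun and Kejun Huang. Global identifiability of overcomplete dictionary learning via L1 and volume minimization. In *International Conference on Learning Representations*, 2025.

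Gokcan Tatli and Alper T. Erdogan. Polytopic matrix factorization: Determinant maximization based criterion and identifiability. *IEEE Transactions on Signal Processing*, 69:5431–5447, 2021.
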